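# Matching bounds for Bayesian CVaR in locally private bandits via a time-resolved Fano inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the generalized interactive Fano inequality of Bongole, Zamani, Oechtering, and Skoglund, and we determine the order of the Bayesian conditional value-at-risk (CVaR) in their locally private Gaussian bandit. The strengthened inequality charges each increment of a cumulative loss only for the information collected before it. Its bandit specialization dominates the earlier bounds and can exceed them by a polynomial factor. We then prove two characterizations of the worst-case Bayesian CVaR, each tight up to universal constants. The first covers every sequence of privacy levels when the noise level is at least the range of the means. It is attained by a one-bit procedure that knows neither the horizon nor the future privacy levels. The second covers every noise level and every constant privacy level, and contains a logarithmic privacy cost that persists as the reward noise vanishes.

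## I. Introduction

In interactive statistical decision making (ISDM), a learner pays for its decisions while it is still collecting data [3]. Under local differential privacy (LDP), each observation is randomized before the learner sees it, and different users may require different privacy levels. An informative observation cannot repair decisions that were made before it arrived.

Bongole, Zamani, Oechtering, and Skoglund [1], building on [2], lower bound the prior-predictive CVaR of a loss through a Bernoulli $f$-divergence inequality. For a $K$-armed Gaussian bandit with horizon $T$, noise level $\sigma$, and privacy levels $\varepsilon_t\le1$, their bound at small tail probability $\delta$ has order

$$
T\min\left\{1,\ \sigma\sqrt{\frac{K\log(1/\delta)}{\sum_{t\le T}\varepsilon_t^2}}\right\}. \tag{1}
$$

They leave matching upper bounds open.

We show that (1) misses two effects. It ignores the order in which the privacy levels occur. It also vanishes with $\sigma$, although a private channel conveys little even about a noiseless reward. We prove converses that capture each effect and construct procedures that attain them.

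### A. Contributions

Write $q=\log(e/\delta)$ and $W_t=\sum_{s\le t}\tanh^2(\varepsilon_s/2)$.

1. **A time-resolved Fano inequality.** Theorem 1 contains [1, Theorem III.1]. For cumulative losses, the resulting CVaR converse is at least as strong as [1, Corollary IV.1] for every divergence and reference law.

2. **Two-sided bounds under a fixed prior.** Theorem 2 improves both bandit theorems of [1] under their own prior. It also gives an upper bound of the same form.

3. **The exact order for every privacy schedule.** For means in $[0,1]$ and $\sigma\ge1$, Theorem 3 shows that the worst-case Bayesian CVaR has order
$$\max_{t\le T}\ t\min\left\{1,\sigma\sqrt{Kq/W_{t-1}}\right\}.$$
No logarithmic factor is lost in any parameter.

4. **The exact order for every noise level.** Theorem 4 treats all $\sigma>0$ and all constant levels $\varepsilon\in(0,\infty]$. For $\varepsilon\le1$, the order is
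$$\min\left\{T,\ \frac{\sigma}{\varepsilon}\sqrt{KTq}+\frac{K}{\varepsilon^2}\Big(q+\log_+\frac{\varepsilon^2T}{K}\Big)\right\}.$$

Sections II–IV develop the general converse, and Sections V and VI treat privacy. Sections VII and VIII discuss earlier work and limitations. The proofs are in the appendices.

## II. Interactive Statistical Decision Making and Bayesian Risk

This section fixes the notation and the risk criteria.

### A. Notation

Fix $\alpha\in(0,1)$, and put $\delta=1-\alpha$ and $q=\log(e/\delta)\ge1$. We write $\log_+x=\max\{\log x,0\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The standard normal distribution function is $\Phi$. All constants in $O(\cdot)$ and $\asymp$ are universal.

For a bounded loss $X\ge0$,

$$\operatorname{CVaR}_\alpha(X)=\inf_{s}\left\{s+\delta^{-1}\mathbb E(X-s)_+\right\},$$

where $s$ may be restricted to any interval containing the range of $X$. This functional is the average of the upper $\delta$-fraction of the quantiles of $X$. It is monotone, positively homogeneous, and subadditive [4]. The quantile formula and Hölder's inequality give

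$$
\operatorname{CVaR}_\alpha(\mathbf 1_E)=\min\{1,\mathbb P(E)/\delta\},\qquad
\mathbb EX\le\operatorname{CVaR}_\alpha(X)\le\delta^{-1/q}\|X\|_q\le e\|X\|_q. \tag{2}
$$

### B. Fixed-prior and worst-case problems

In round $t$, a procedure uses the history $H_{t-1}$ to select an action $A_t$, and then receives an observation. Its internal coin flips are recorded with the actions. We call $G_t=(H_{t-1},A_t)$ the $t$-th *prefix* and set $G_{T+1}=H_T$.

Let $\mathbb P^M$ be the transcript law under model $M$. For a prior $\mu$, let $\mathfrak C_\alpha(\mu)$ be the infimum over admissible procedures of the CVaR of the loss when $M\sim\mu$ and $H_T\sim\mathbb P^M$. The worst-case Bayesian CVaR is

$$\mathfrak R_\alpha=\sup_\mu\mathfrak C_\alpha(\mu).$$

## III. Time-Resolved Interactive Fano Inequality

This section assigns a separate divergence budget to each prefix. Fix a prior $\mu$, a procedure, a reference transcript law $Q$, and an $f$-divergence. Define

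$$B_t=\mathbb E_{M\sim\mu}D_f\big(\mathbb P^M_{G_t}\,\big\|\,Q_{G_t}\big).$$

Data processing gives $B_1\le\dots\le B_{T+1}$. The last term is the budget used in [1]. As there, let $a_f^-(B;b)$ and $a_f^+(B;b)$ be the infimum and supremum of

$$\{a\in[0,1]:D_f(\operatorname{Bern}(a)\|\operatorname{Bern}(b))\le B\}.$$

**Theorem 1 (Time-resolved Fano inequality).** *Let $c_1,\dots,c_{T+1}\ge0$ sum to one, and let $\phi_t(M,G_t)\in[0,1]$ be measurable. Let $a_t$ and $b_t$ be the means of $\phi_t$ under the Bayesian experiment and under $\mu\otimes Q$. Put $a=\sum_tc_ta_t$, $b=\sum_tc_tb_t$, and $\bar B=\sum_tc_tB_t$, omitting terms with $c_t=0$. Then*

$$D_f(\operatorname{Bern}(a)\|\operatorname{Bern}(b))\le\bar B,$$

*and*

$$
a_f^-(\bar B;b)\le\sum_tc_t\,a_f^-(B_t;b_t)\le a\le\sum_tc_t\,a_f^+(B_t;b_t)\le a_f^+(\bar B;b). \tag{3}
$$

The choice $c_{T+1}=1$ recovers [1, Theorem III.1].

## IV. Bayesian CVaR Lower Bounds

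This section applies Theorem 1 to the increments of the hinge function. Consider a loss $L=gL_T$, where $g>0$, $L_t=\sum_{r\le t}\ell_r$, and $\ell_r=\ell_r(M,G_r)\in[0,1]$. Define

$$b_{s,t}=\mathbb E_{\mu\otimes Q}\big[(L_t-s)_+-(L_{t-1}-s)_+\big].$$

**Corollary 1 (Cumulative losses).** *Every procedure satisfies*

$$\operatorname{CVaR}_\alpha(L)\ge g\inf_{0\le s\le T}\Big\{s+\frac1\delta\sum_{t=1}^Ta_f^-(B_t;b_{s,t})\Big\}.$$

*The right side is at least the bound of [1, Corollary IV.1] with $L_{\max}=gT$.*

### A. Reverse-KL specialization

CVaR is subadditive, so lower bounds for single rounds cannot simply be added. For reverse KL, Corollary 1 nevertheless yields an additive bound.

**Corollary 2 (Additive converse).** *Let $B_t=\mathbb E_\mu D_{\mathrm{KL}}(Q_{G_t}\|\mathbb P^M_{G_t})$. If $\mathbb E_{\mu\otimes Q}\ell_t\ge\beta>0$ for every $t$, then*

$$\operatorname{CVaR}_\alpha(L)\ge\frac{g\beta}{2}\sum_{t=1}^T\min\Big\{1,\frac{1}{e\delta}e^{-2B_t/\beta}\Big\}.$$

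## V. Bandits under LDP

This section specifies the private experiment and the channel used by our procedures.

### A. Observation model

There are $K\ge2$ arms with means $\theta\in[0,1]^K$. The raw reward is $Y_t\sim\mathcal N(\theta_{A_t},\sigma^2)$, with $\sigma$ known. The loss is the pseudo-regret

$$R_T=\sum_{t=1}^Td_{A_t},\qquad d_a=\max_i\theta_i-\theta_a.$$

The procedure observes only the output $Z_t$ of a channel applied to $Y_t$. It chooses this channel using $G_t$, subject to $\varepsilon_t$-LDP: changing the raw reward may multiply the probability of an output event by at most $e^{\varepsilon_t}$. We allow $\varepsilon_t\in[0,\infty]$. The schedule is deterministic unless stated otherwise. Define

$$w_t=\tanh^2(\varepsilon_t/2),\qquad W_t=\sum_{s\le t}w_s,\qquad\gamma_t=\varepsilon_t\tanh(\varepsilon_t/2).$$

The *sign channel at threshold $c$* releases $\operatorname{sign}(Y_t-c)$, flipped with probability $1/(1+e^{\varepsilon_t})$. It is $\varepsilon_t$-LDP. Put

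$$X_t=\sqrt{w_t}\,Z_t,\qquad u_a=2\Phi\big((\theta_a-c)/\sigma\big)-1.$$

Then $\mathbb E[X_t\mid G_t]=w_tu_{A_t}$, and Hoeffding's lemma gives

$$
\mathbb E\big[e^{z(X_t-w_tu_{A_t})}\mid G_t\big]\le e^{z^2w_t/2},\qquad z\in\mathbb R. \tag{4}
$$

### B. Divergence contraction

Asoodeh and Zhang [5] prove that the KL divergence between two output laws of an $\varepsilon$-LDP channel is at most $\tanh^2(\varepsilon/2)$ times the KL divergence between the input laws. We combine this with a bound that does not depend on the inputs.

**Proposition 1 (Prefix divergence).** *For any two mean vectors and any admissible procedure,*

$$D_{\mathrm{KL}}\big(\mathbb P^\theta_{G_t}\big\|\mathbb P^{\theta'}_{G_t}\big)\le\sum_{s<t}\mathbb E_\theta\min\Big\{\frac{w_s(\theta_{A_s}-\theta'_{A_s})^2}{2\sigma^2},\ \gamma_s\Big\}.$$

## VI. Bayesian CVaR Bounds under LDP

This section treats a fixed prior first and then takes the worst case over priors.

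### A. A fixed prior

For $g\in(0,1]$, let $\mu_g^K$ be the prior of [1]. One uniformly chosen arm has mean $g$, and the others have mean zero.

**Theorem 2 (Two-sided fixed-prior bound).** *Put $x_t=g^2W_{t-1}/((K-1)\sigma^2)$. For all parameter values,*

$$
\mathfrak C_\alpha(\mu_g^K)\ge\frac{K-1}{2K}\,g\sum_{t=1}^T\min\Big\{1,\frac{e^{-x_t}}{e\delta}\Big\}. \tag{5}
$$

*If $g\le\sigma$, then*

$$
\mathfrak C_\alpha(\mu_g^K)\le g\sum_{t=1}^T\min\Big\{1,\frac{e}{\delta}\,e^{-x_t/22}\Big\}, \tag{6}
$$

*and one procedure attains (6) for all $\alpha$ and $T$ simultaneously.*

**Remark 1 (Comparison with [1]).** Theorems VI.3 and VIII.5 of [1] give the lower bound

$$gT\min\Big\{\frac{K-1}{2K},\frac{e^{-x}}{16\delta}\Big\}.$$

There, $x=2g^2T/(K\sigma^2)$ without privacy and $x=g^2\Lambda_T/(K\sigma^2)$ under LDP, with

$$\Lambda_T=\sum_t\min\{4,e^{2\varepsilon_t}\}(e^{\varepsilon_t}-1)^2\ge4W_T.$$

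In both cases $x_t\le x$. Since $(K-1)/(2eK)>1/16$, inequality (5) implies both results.

For constant $w_t=w>0$ and $g\le\sigma$, Theorem 2 gives $\mathfrak C_\alpha(\mu_g^K)\asymp\min\{gT,K\sigma^2q/(gw)\}$. The earlier fixed-prior bounds tend to zero as $T\to\infty$.

### B. Arbitrary privacy schedules

With the convention $1/0=\infty$, define

$$\Psi=\max_{1\le t\le T}\ t\min\Big\{1,\ \sigma\sqrt{Kq/W_{t-1}}\Big\}.$$

**Theorem 3 (Exact order for every schedule).** *There is a universal constant $C$ such that, for all $K$, $T$, $\alpha$, all schedules, and all $\sigma\ge1$,*

$$\Psi/42\le\mathfrak R_\alpha\le C\Psi.$$

*The lower bound holds for every $\sigma>0$.*

*The upper bound is attained by a one-bit procedure that is given only $K$, $\alpha$, and each $\varepsilon_t$ as it occurs. It satisfies $\|R_T/\Psi\|_q\le C$ for every $\theta$ and $T$, even if each $\varepsilon_t$ is chosen as a function of $H_{t-1}$.*

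**Remark 2 (Order of the privacy levels).** Fix $K$, $\alpha$, and $\sigma=1$. Take $\varepsilon_t=T^{-1/2}$ in the first half of the horizon and $\varepsilon_t=1$ in the second. Then $\mathfrak R_\alpha$ has order $T$, whereas (1) has order $\sqrt T$. Reversing the schedule leaves $\Lambda_T$ unchanged but reduces $\mathfrak R_\alpha$ to order $\sqrt T$. Thus no bound that sees the schedule only through $\Lambda_T$ can be tight.

**Remark 3 (A maximum rather than a sum).** Adding worst-case errors round by round would give $\sum_t\min\{1,\sigma\sqrt{Kq/W_{t-1}}\}$. For $\varepsilon_t=\sqrt{t/T}$, this has order $\sqrt T\log T$, while $\Psi$ has order $\sqrt T$. The main step in the proof is that, for one fixed model, the normalized errors are summable over all scales.

### C. Arbitrary noise levels

For small $\sigma$, privacy no longer acts as a rescaling of the noise. The next theorem covers the whole parameter range for constant schedules.

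**Theorem 4 (Exact order for every noise level).** *Let $\varepsilon_t=\varepsilon\in(0,\infty]$, and write $w=\tanh^2(\varepsilon/2)$ and $\gamma=\varepsilon\tanh(\varepsilon/2)$. For all $K$, $T$, $\alpha$, and $\sigma>0$,*

$$\mathfrak R_\alpha\asymp\min\left\{T,\ \sigma\sqrt{\frac{KTq}{w}}+K+\frac K\gamma\Big(q+\log_+\frac{wT}{K}\Big)\right\}.$$

**Remark 4 (The additional term).** The last term does not involve $\sigma$. Its converse uses a different prior, under which the learner must keep checking arms that appear poor. In particular, the upper bound in Theorem 3 cannot hold uniformly over all $\sigma>0$.

## VII. Relation to Prior Work

This section identifies the closest results and the origins of our tools.

| Work | Setting | Result |
|---|---|---|
| Bongole et al. [1] | Bandits, heterogeneous LDP | CVaR lower bounds through $\Lambda_T$ |
| Basu et al. [6]; Ren et al. [7] | Bandits, LDP | Expected-regret bounds |
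| Aliakbarpour et al. [8] | Estimation, heterogeneous LDP | High-probability minimax rates |
| Lee and Oh [9] | Bandits, no privacy | Optimal-order regret quantiles |
| This paper | Bandits, LDP | Matching CVaR bounds (Theorems 3 and 4) |

### A. Information-theoretic lower bounds

The randomized Bernoulli reduction, the hinge transform, and their combination with reverse KL come from [1], [2], which extend [3]. Theorem 1 is a short refinement of that argument. Sums of testing errors over time also appear in expected-regret converses for batched bandits [10] and for bandits with auxiliary information [11].

The logarithmic term in Theorem 4 uses the change of measure of Lai and Robbins [12]. Gap-dependent private versions appear in [6], [7]. Our version holds for every procedure at a finite horizon and includes the tail level.

### B. Upper bounds

The index bonus proportional to $1/N$ in Appendix E is analyzed by Lee and Oh [9], following [13]. Tuning their bound and applying it to randomized signs essentially gives the case of constant $\varepsilon$ and $\sigma\ge1$. We do not claim that case as new.

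Unequal privacy levels resemble unequal noise variances. In that setting, [14] bounds cumulative regret through the total variance, and [15] obtains harmonic-mean bounds for best-arm identification. These summaries do not depend on the order of the variances.

The procedure in Appendix D borrows shrinking candidate sets from median elimination [16]. Readmitting arms in each epoch and controlling errors recursively is in the spirit of [17]. Appendix C uses a cyclic cumulative-sum rule, as in quickest search [18]. Localizing a Gaussian mean before releasing signs is used in [19].

## VIII. Discussion

This section records the limits of the results.

The constants in the upper bounds are large and have not been optimized. The two sides of Theorem 2 differ by a constant in the exponent, so they need not be within a constant factor for irregular schedules. The procedures for Theorems 3 and 4 depend on $\alpha$.

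For $\sigma<1$, adding Gaussian noise before the sign channel extends Theorem 3 with upper bound $C\Psi/\sigma$. We do not determine the order uniformly over arbitrary schedules and vanishing $\sigma$ together. We also do not revisit the mean-estimation results of [1].

## IX. Conclusion

Separate divergence budgets for the prefixes of a transcript give a stronger Bayesian CVaR converse. In Gaussian bandits with $\sigma\ge1$, this converse is tight for every privacy schedule. For constant privacy levels, two further terms complete the answer at every noise level.

## Appendix A. Proofs of the Fano Inequality and the CVaR Corollaries

### Proof of Theorem 1

*1) Reduce each prefix to one bit.* Let $U$ be independent and uniform on $[0,1]$. The bit $\mathbf 1\{U\le\phi_t\}$ has mean $a_t$ in one experiment and $b_t$ in the other. The two laws of $(M,G_t,U)$ have divergence $B_t$, because the laws of $M$ and $U$ are common to both. Data processing gives

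$$D_f(\operatorname{Bern}(a_t)\|\operatorname{Bern}(b_t))\le B_t.$$

This proves the two inner inequalities in (3).

*2) Average.* Let $a_t'$ be any numbers satisfying the same constraints. Joint convexity of $D_f$ gives

$$D_f\Big(\operatorname{Bern}\big(\textstyle\sum_tc_ta_t'\big)\,\Big\|\,\operatorname{Bern}(b)\Big)\le\bar B.$$

Taking $a_t'=a_t$ proves the first assertion. Taking the infimum and supremum over the $a_t'$ proves the outer inequalities in (3). ∎

### Proof of Corollary 1

For $t\le T$, take $c_t=1/T$ and $\phi_t=(L_t-s)_+-(L_{t-1}-s)_+\in[0,1]$. For $s\ge0$, these increments sum to $(L_T-s)_+$. By (3) and $\bar B\le B_{T+1}$,

$$\mathbb E(L_T-s)_+\ge\sum_ta_f^-(B_t;b_{s,t})\ge T\,a_f^-\Big(B_{T+1};\frac1T\sum_tb_{s,t}\Big).$$

Inserting the middle expression into the definition of CVaR gives the corollary. Inserting the last expression gives the bound of [1]. ∎

### Proof of Corollary 2

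*1) Bound the inverse by a linear function.* Since $(1-b)\log(1-b)\ge-b$, we have $D_{\mathrm{KL}}(\operatorname{Bern}(b)\|\operatorname{Bern}(a))\ge b\log(b/a)-b$. Hence

$$
a_f^-(B;b)\ge b\,e^{-1-B/b},\qquad b>0. \tag{7}
$$

Put $y_t=\min\{\delta,e^{-1-2B_t/\beta}\}$ for $t\le T$, and $y_{T+1}=0$. This sequence is nonincreasing. For every $b\in[0,1]$,

$$a_f^-(B_t;b)\ge(b-\beta/2)y_t.$$

This is trivial for $b\le\beta/2$ and follows from (7) otherwise.

*2) Sum by parts.* We have $\sum_{r\le t}b_{s,r}=\mathbb E_{\mu\otimes Q}(L_t-s)_+\ge\beta t-s$. Therefore

$$\sum_t\Big(b_{s,t}-\frac\beta2\Big)y_t\ge\sum_t(y_t-y_{t+1})\Big(\frac{\beta t}2-s\Big)=\frac\beta2\sum_ty_t-sy_1.$$

Since $y_1\le\delta$, the objective in Corollary 1 is at least $\frac{\beta}{2\delta}\sum_ty_t$ for every $s\ge0$. ∎

## Appendix B. Proofs of the Bandit Lower Bounds

### Proof of Proposition 1

In the KL chain rule the action kernels cancel, leaving one term for each observation before round $t$. The first bound on this term follows from [5] and the Gaussian KL formula.

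For the second bound, suppose $\varepsilon_s<\infty$. The likelihood ratio of the two released laws lies in $[e^{-\varepsilon_s},e^{\varepsilon_s}]$ and has mean one. By convexity of $x\log x$, the divergence is largest when the ratio takes only the two endpoint values. It then equals $\gamma_s$. ∎

### Proof of (5) and of the lower bound in Theorem 3

*1) Fix the prior.* Let $J$ be the optimal arm, let $\ell_t=\mathbf 1\{A_t\ne J\}$, and let $Q$ be the transcript law for $\theta=0$. Under $\mu_g^K\otimes Q$, the mean of $\ell_t$ is $\beta=(K-1)/K$. Averaging Proposition 1 over $J$ gives $B_t\le g^2W_{t-1}/(2K\sigma^2)$. Corollary 2 yields (5).

*2) Choose the gap.* Let $t$ attain the maximum in $\Psi$, and take

$$g=\min\Big\{1,\sigma\sqrt{(K-1)q/W_{t-1}}\Big\}.$$

Then $x_r\le q$ for $r\le t$, so each of the first $t$ minima in (5) is at least $e^{-2}$. Hence

$$\mathfrak R_\alpha\ge\frac{gt}{4e^2}\ge\frac{\Psi}{4\sqrt2\,e^2}\ge\frac\Psi{42}.\qquad∎$$

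### Proof of the lower bound in Theorem 4

Put $\bar q=q+\log_+(wT/K)$. It suffices to obtain each of the three terms separately, truncated at $T$.

*1) The square-root term.* This follows from $\Psi\ge\min\{T,\sigma\sqrt{KTq/w}\}$.

*2) The term $K$.* Under $\mu_1^K$, the interaction can be coupled with the one for $\theta=0$ until arm $J$ is first chosen. Thus $\mathbb P(J\in\{A_1,\dots,A_t\})\le t/K$, and

$$\mathbb ER_T\ge\sum_{t\le T}(1-t/K)_+\ge\min\{T,K\}/4.$$

*3) A prior for the last term.* Assume $\varepsilon<\infty$, since the term vanishes otherwise. Let $\theta^0=(1/2,0,\dots,0)$. For $j\ge2$, obtain $\theta^j$ from $\theta^0$ by raising coordinate $j$ to one. Give $\theta^0$ mass $1/2$, and spread the remaining mass evenly over the $\theta^j$.

Let $c$ be the CVaR of an arbitrary procedure under this prior. We may assume $c\le T/16$. Let $N$ count the pulls of arms other than arm 1. By (2), $\mathbb E_{\theta^0}N\le4c$. Hence the event $E=\{N\le T/2\}$ has probability at least $1/2$ under $\theta^0$.

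By Proposition 1, the average over $j\ge2$ of $D_{\mathrm{KL}}(\mathbb P^{\theta^0}\|\mathbb P^{\theta^j})$ is at most $4\gamma c/(K-1)\le y/2$, where $y=16\gamma c/K$. Theorem 1 and (7) show that $E$ has probability at least $e^{-y}/(2e)$ under the uniform mixture of the $\theta^j$.

On $E$, the regret under each $\theta^j$ is at least $T/4$. Since $c<T/4$, (2) gives $c\ge Te^{-y}/(16e\delta)$, that is,

$$
16c\,e^y\ge Te^{q-2}. \tag{8}
$$

*4) Solve (8).* If $wT<K$, then $\bar q=q$, and (8) forces $y\ge q$ or $c\ge T/(16e^2)$.

If $wT\ge K$, multiply (8) by $\gamma/K$ and use $\gamma\ge2w$. This gives $ye^y\ge2e^{\bar q-2}$. It implies $y\ge\bar q/4$, because $xe^{-3x/4}<8e^{-2}$ for all $x$.

In all cases, $c\ge\min\{T/120,\ K\bar q/(64\gamma)\}$. ∎

## Appendix C. Proof of the Fixed-Prior Upper Bound

*1) Define the procedure.* Use the sign channel at $g/2$. Then $u_J=u$ and $u_a=-u$ for $a\ne J$, where

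$$u=2\Phi(g/(2\sigma))-1\ge0.35\,g/\sigma.$$

Visit the arms cyclically. End a visit when the sum of the $X_t$ within it is at most $-1/u$. Since $|X_t|\le1$, this sum never falls below $-2/u$.

*2) Count the visits.* Let $S^+$ and $S^-$ be the sums of $X_s$, $s<t$, over pulls of $J$ and of the other arms, respectively. Suppose $A_t\ne J$, and let $n$ be the number of completed visits to $J$.

Then $S^+\le-n/u$. The other arms have received at most $(K-1)(n+1)$ visits, including the current one. With $z=u/(2(K-1))$, we obtain

$$-uS^++zS^-\ge n-(n+1)=-1.$$

*3) Bound the error probability.* Consider $\exp(-uS^++zS^-)$. By (4), a pull of $J$ in round $s$ multiplies it by a factor with conditional mean at most $e^{-w_su^2/2}$. For any other pull, the conditional mean is at most $e^{-w_s(zu-z^2/2)}$. Both are at most $e^{-3w_su^2/(8(K-1))}$. Markov's inequality gives

$$\mathbb P(A_t\ne J)\le\exp\Big(1-\frac{3u^2W_{t-1}}{8(K-1)}\Big)\le e^{1-x_t/22}.$$

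Subadditivity of CVaR and (2) prove (6). ∎

## Appendix D. Proof of the Upper Bound in Theorem 3

We allow $w_t$ to depend on $H_{t-1}$. For the analysis, continue the interaction after $T$ with $w_t=1$, so that every stage below ends within a bounded number of rounds.

Use the sign channel at $1/2$. For the analysis, label the arms so that $u_1\ge\dots\ge u_K$, and put $\Delta_a=u_1-u_a\le2$. Since $\sigma\ge1$ and $2\Phi'(1/2)>2/3$,

$$
d_a\le\tfrac32\sigma\Delta_a. \tag{9}
$$

### A. The procedure

Let $\bar m=\lfloor\log_8K\rfloor$. Define capacities and sampling probabilities by

$$
(k_m,\rho_m)=\begin{cases}\big(K,\ 3^m/(2K)\big),&m<0,\\[2pt]\big(\lfloor8^{-m}K\rfloor,\ 8^m/(2K)\big),&m\ge0.\end{cases}
$$

Then $k_{\bar m+1}=0$. For $m\le\bar m$, we have $\rho_m\le k_m\rho_m\le1/2$ and $\rho_m\le8\rho_{m-1}$.

The procedure runs in epochs $j=0,1,\dots$. Epoch $j$ starts with a *baseline* distribution $\pi_j$ on the arms, with $\pi_0$ uniform. It sets $S_{-j}=[K]$ and $\lambda_{-j-1}=-\infty$. It then runs stages $m=-j,\dots,\bar m$ with widths $h_m=2^{-j-m}\le1$. Stage $m$ has three parts.

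1. **Sample.** In each round, draw a label $I_t$. Each $a\in S_m$ has probability $\rho_m$, and label $0$ has the remaining probability. For label $a\ne0$, play arm $a$. For label $0$, play an arm drawn from $\pi_j$. Stop when the sum of the $w_t$ within the stage first reaches
$$V_{j,m}=\frac{16q(1+|m|)}{\rho_mh_m^2}.$$

2. **Estimate.** For each label $a$, let $\hat u_a=\sum X_t/\sum w_t$, summing over its rounds in this stage, with $0/0=0$. Give arm $a\in S_m$ the index $U_a=\hat u_a+2h_m$. Let $\nu_m$ be the $(k_{m+1}+1)$-th largest index, or $-\infty$ if there are too few arms.

3. **Prune.** Set
$$\lambda_m=\max\{\lambda_{m-1},\ \hat u_0-h_m,\ \nu_m\},\qquad S_{m+1}=\{a\in S_m:U_a>\lambda_m\}.$$

Thus $|S_m|\le k_m$, and label $0$ always has probability at least $1/2$.

Call stage $m$ *binding* if $\lambda_m=\nu_m$. This requires $m\ge0$. If no stage is binding, set $\pi_{j+1}=\pi_j$. Otherwise, take the last binding stage $m$, and let $\pi_{j+1}$ be uniform on its $k_{m+1}+1$ arms of largest index. Each of these arms has $U_a\ge\lambda_m$ and receives mass at most $16\rho_m$.

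### B. Analysis

Within epoch $j$, put $u_0=\sum_a\pi_j(a)u_a$ and $r_j=u_1-u_0$.

*1) Control several estimates jointly.* Condition on the history at the start of a stage. For $J\subseteq S_m\cup\{0\}$, $0<x\le1$, and either sign, we claim that

$$
\mathbb P\big(\pm(\hat u_a-u_a)\ge x\text{ for all }a\in J\big)\le\exp\big(-4q|J|(1+|m|)x^2/h_m^2\big). \tag{10}
$$

Given the past and the label, $X_t$ takes values $\pm\sqrt{w_t}$ and has mean $w_tu_{I_t}$. This includes label $0$. Define

$$\xi_t=x\,\mathbf 1\{I_t\in J\}\big(\pm(X_t-w_tu_{I_t})-w_tx\big).$$

Hoeffding's lemma gives

$$\mathbb E[e^{\xi_t}\mid H_{t-1}]\le1-|J|\rho_m(1-e^{-w_tx^2/2})\le e^{-|J|\rho_mw_tx^2/4}.$$

Hence $\exp\big(\sum\xi_t+|J|\rho_mx^2\sum w_t/4\big)$ is a supermartingale within the stage. On the event in (10), the stage ends with $\sum\xi_t\ge0$ and $\sum w_t\ge V_{j,m}$. Optional stopping proves (10).

Call an arm *undervalued* if $\hat u_a\le u_a-h_m$ in some stage of the epoch with $a\in S_m$. Put

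$$\zeta=\sum_{m\in\mathbb Z}e^{-4q(1+|m|)}\le50^{-q}.$$

Given the history before the epoch, all arms of a fixed set $J$ are undervalued with probability at most $\zeta^{|J|}$. To see this, assign a stage to each arm, apply (10) successively in the stages, and sum over the assignments.

*2) Show that few arms reach late stages.* Let $m\ge3$ and $i>2k_{m-2}$. The probability that at least $i/2$ of the first $i$ arms are undervalued is at most $2^i\zeta^{i/2}\le2^{-qi}$.

Suppose this does not happen. More than $i/2$ of the first $i$ arms lie outside $S_{m-2}$. Hence some arm $a\le i$ that is not undervalued was removed in a stage $m'\le m-3$. Therefore

$$\lambda_{m-1}\ge\lambda_{m'}>u_a+h_{m'}\ge u_i+4h_{m-1}.$$

Membership of $i$ in $S_m$ now requires $\hat u_i-u_i>2h_{m-1}$ in stage $m-1$. By (10), this has probability at most $e^{-16qm}$. Thus, in every epoch,

$$\mathbb P(i\in S_m)^{1/q}\le p_{m,i}:=2^{-i}+e^{-16m}.$$

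For all other pairs $(m,i)$, put $p_{m,i}=1$. For $3\le m\le\bar m$,

$$\rho_m\sum_ip_{m,i}\le\rho_m\big(2k_{m-2}+1+Ke^{-16m}\big)\le65.$$

The left side is at most $32$ for $0\le m\le2$, and it equals $3^m/2$ for $m<0$. Consequently,

$$
\sum_{m\le\bar m}2^{-m}\rho_m\sum_ip_{m,i}\le131. \tag{11}
$$

*3) Sum the exploration cost over all epochs.* Let $E_{j,m,a}$ be the event that $a\in S_m$ in epoch $j$ and, in that stage,

$$\Delta_a\le16h_m\quad\text{or}\quad\max\{\hat u_a-u_a,\ u_0-\hat u_0\}\ge\Delta_a/8.$$

Define

$$\Gamma_j=\sum_{m=-j}^{\bar m}\sum_{a=1}^K\rho_m\Delta_a\mathbf 1_{E_{j,m,a}}.$$

Suppose $\Delta_a>0$, and put $y=\Delta_a/(16h_m)$. If $y>1$, then (10) bounds the probability of $E_{j,m,a}$ given $a\in S_m$ by $2e^{-16qy^2}\le y^{-2q}$. Since $2^j\Delta_a=16\cdot2^{-m}y$, for every $y>0$ we get

$$2^j\Delta_a\|\mathbf 1_{E_{j,m,a}}\|_q\le16\cdot2^{-m}p_{m,a}\min\{y,1/y\}.$$

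For fixed $(m,a)$, the value of $y$ doubles with each epoch. The sum of $\min\{y,1/y\}$ over $j$ is therefore at most $4$. Minkowski's inequality and (11) give

$$
\sum_{j\ge0}2^j\|\Gamma_j\|_q\le64\cdot131=8384. \tag{12}
$$

*4) Bound the regret of each round.* For $a\in S_m$, the event $E_{j,m,a}$ holds in each of the following cases:

- **(a)** $U_a\ge\lambda_m$ and $\Delta_a>2r_j$.
- **(b)** $U_a>u_1$.

To check this, assume $\Delta_a>16h_m$. In case (a), $\lambda_m\ge\hat u_0-h_m$ gives

$$(\hat u_a-u_a)+(u_0-\hat u_0)\ge\Delta_a-r_j-3h_m>\Delta_a/4.$$

In case (b), $\hat u_a-u_a>\Delta_a-2h_m>\Delta_a/8$.

In the first stage, $h_{-j}=1$, so every $E_{j,-j,a}$ holds. In a later stage $m$, each $a\in S_m$ with $\Delta_a>2r_j$ satisfies $E_{j,m-1,a}$ by (a). Every other label has mean gap at most $2r_j$. Since $\rho_m\le8\rho_{m-1}$, every round $t$ of epoch $j$ satisfies the pathwise bound

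$$
\mathbb E[\Delta_{A_t}\mid H_{t-1}]\le2r_j+8\Gamma_j. \tag{13}
$$

*5) Show that the baseline error contracts.* Let $\mathcal G_j$ be the event that arm 1 is not undervalued and that $\hat u_0<u_0+h_m$ in every stage. Given the history before the epoch, it fails with probability at most $2\zeta\le16^{-q}$.

Arm 1 is eventually removed, because $S_{\bar m+1}$ is empty. On $\mathcal G_j$, this implies $\lambda_{\bar m}>u_1$, whereas every term $\hat u_0-h_m$ is below $u_1$. Thus $\lambda_{\bar m}$ equals some $\nu_m$. A binding stage therefore exists, and the last one has level $\lambda_{\bar m}>u_1$. Hence (b) applies to every arm in the support of $\pi_{j+1}$.

Off $\mathcal G_j$, either $\pi_{j+1}=\pi_j$, or (a) applies to each arm of the support with $\Delta_a>2r_j$. In all cases,

$$r_{j+1}\le2r_j\mathbf 1_{\mathcal G_j^c}+16\Gamma_j.$$

Put $s_j=2^j\|r_j\|_q$. Since $r_j$ is determined before epoch $j$,

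$$s_0\le2,\qquad s_{j+1}\le s_j/4+32\cdot2^j\|\Gamma_j\|_q.$$

By (12), $\sum_js_j\le\frac43(2+32\cdot8384)$. Therefore

$$
\Xi:=\sum_{j\ge0}2^j(2r_j+8\Gamma_j)\quad\text{satisfies}\quad\|\Xi\|_q\le10^6. \tag{14}
$$

*6) Convert information into time.* We have

$$\sum_mV_{j,m}\le32Kq4^j\Big(\sum_{m\ge0}(1+m)2^{-m}+\sum_{m\ge1}(1+m)(3/4)^m\Big)=608Kq4^j.$$

Each stage overshoots its target by at most $1\le V_{j,m}$. If round $t$ lies in epoch $j$, it follows that

$$W_{t-1}\le\tfrac43\cdot1216\,Kq4^j\le41^2Kq4^j.$$

The rounds $t\le T$ with $W_{t-1}\le\sigma^2Kq$ form an initial segment. Its length $t_0$ satisfies $\min\{T,q\}\le t_0\le\Psi$. Any later round $t\le T$ in epoch $j$ satisfies

$$t\le\frac{\Psi}{\sigma}\sqrt{\frac{W_{t-1}}{Kq}}\le\frac{41\cdot2^j\Psi}{\sigma}.$$

The right side therefore also bounds the number of such rounds. Put $\bar d_t=\mathbb E[d_{A_t}\mid H_{t-1}]$. By (9) and (13),

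$$\sum_{t\le T}\bar d_t\le\Psi(1+62\,\Xi).$$

*7) Pass to the realized regret.* Since $d_{A_t}\in[0,1]$, we have $\mathbb E[e^{d_{A_t}}\mid H_{t-1}]\le e^{2\bar d_t}$. Hence $\xi=(R_T-2\sum_t\bar d_t)_+$ satisfies $\mathbb P(\xi>y)\le e^{-y}$, and so $\|\xi\|_q\le q$.

Also $\xi\le T$ and $\Psi\ge\min\{T,q\}$, so $\xi/\Psi\le1+\xi/q$. Therefore

$$\|R_T/\Psi\|_q\le4+124\|\Xi\|_q,$$

which is bounded by (14), uniformly in $\theta$. For a deterministic schedule, average the $q$-th moment over any prior and apply (2). ∎

## Appendix E. Proof of the Upper Bound in Theorem 4

The procedure first localizes the best mean and then finishes with one of two rules. Let arm 1 be optimal. Put

$$\eta=\sqrt{\frac{Kq}{wT}},\qquad\bar q=q+\log_+\frac{wT}K,\qquad F=\sigma\eta T+K+\frac{K\bar q}{\gamma},\qquad h_*=\max\{\sigma,F/T\}.$$

Since $R_T\le T$, we may assume $F\le T$. We must show that $\mathfrak R_\alpha=O(F)$. For the analysis, let localization run to completion and allow $T$ further rounds. This can only increase the regret.

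Two elementary bounds will be used:

$$
\frac TF\le3e^{\bar q-q},\qquad\frac{K\bar q\sigma^2}{wh_*}\le3F. \tag{15}
$$

The first follows from $w(1+1/\gamma)\ge1/3$, which holds because $w/\gamma\ge1/3$ for $\varepsilon\le2$ and $w\ge1/3$ for $\varepsilon\ge2$. The second follows from $\bar q\le3q\max\{1,1/\eta\}$, $h_*\ge\sigma\max\{1,\eta\}$, and $Kq/w=\eta^2T$.

*1) Construct reliable votes.* A *vote* on arm $a$ at threshold $c$ and width $h\ge\sigma$ is the majority sign of

$$n(h)=\Big\lceil192\,\bar q\Big(\frac1\gamma+\frac{\sigma^2}{wh^2}\Big)\Big\rceil$$

fresh outputs of the sign channel, with ties broken arbitrarily. We claim that if $|\theta_a-c|\ge h$, the vote differs from $\operatorname{sign}(\theta_a-c)$ with probability at most $p=e^{-4\bar q}$.

Put $x=h/\sigma\ge1$. Comparing a square with its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. By the Chernoff bound, the error probability is at most $e^{-n(h)D/2}$, where

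$$D=-\log\big(1-w+we^{-x^2/2}\big).$$

Let $z=\min\{\varepsilon,x^2/2\}$. If $z\ge4$, then $1-w\le4e^{-\varepsilon}$ gives $D\ge z-\log5\ge z/2$. If $z<4$, then $\min\{\gamma,wx^2\}\le8w$, while $D\ge w/3$. In both cases $D\ge\min\{\gamma,wx^2\}/24$, which proves the claim.

*2) Localize the best mean.* Let $h_i=\frac14(3/4)^i$, and let $I$ be the first index with $h_I<h_*$. Since $\sum_{i<I}h_i\le1$ and $\sum_{i<I}1/h_i\le4/h_*$, (15) gives

$$
I\le4\bar q,\qquad K\sum_{i<I}h_i\,n(h_i)=O(F). \tag{16}
$$

A *scan* goes through the active arms once. It votes repeatedly on the current arm and moves on when that arm's negative votes in the scan outnumber its positive votes.

Start with $l=0$ and all arms active. Phase $i<I$ uses width $h=h_i$ and has two parts.

- Vote once on each active arm at threshold $l-h$, and discard the arms whose vote is negative.
- Scan at threshold $l+2h$ for at most $3K$ votes. If the scan does not finish, replace $l$ by $l+h$.

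The intended invariant at index $i$ is that arm 1 is active and $\theta_1\in[l,l+4h_i]$. It holds for $i=0$. Given that it holds at the start of a phase, it can break in only three ways.

- Arm 1 is discarded. This has probability at most $p$.
- We have $\theta_1\ge l+3h$, but the scan finishes. The vote tally of arm 1 must then hit $-1$, which has probability at most $p/(1-p)\le2p$.
- We have $\theta_1\le l+h$, but the scan does not finish. Negative votes exceed positive votes by at most $K$, so at least $K$ of the $3K$ votes are positive. This has probability at most $(8p)^K\le8p$.

Call any break of the invariant a *failure*. If the procedure ever runs out of arms, it plays arbitrarily.

*3) Bound the cost of localization.* Let $\mathcal A_{a,i}$ be the event that the invariant holds at indices $0,\dots,i$ and that arm $a$ is active at index $i$. We claim that

$$
d_a\,\mathbb P(\mathcal A_{a,i})^{1/q}\le8h_i,\qquad0\le i\le I. \tag{17}
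$$

This is trivial if $d_a\le6h_i$. Otherwise, let $i-k$ be the first index at which $d_a>6h_{i-k}$. This index is positive because $6h_0>1$. Hence $d_a\le8(4/3)^kh_i$.

From that index on, the invariant implies $\theta_a<l-2h$, so each vote on $a$ is positive with probability at most $p$. Thus $\mathbb P(\mathcal A_{a,i})\le p^k$. Since $p^{1/q}\le e^{-4}$, (17) follows.

An arm with $d_a>6h_i$ receives more than $s$ votes in a scan only if at least half of its first $s$ votes are positive. This has probability at most $2^sp^{s/2}\le2^{-qs}$. Its number of votes in the phase therefore has conditional $L^q$ norm at most $3$. By (17), its cost has norm at most $24h_in(h_i)$.

The arms with $d_a\le6h_i$ receive at most $4K$ votes in total and cost at most $24Kh_in(h_i)$. By (16), the localization regret on the event of no failure has $L^q$ norm $O(F)$.

*4) Finish when $h_*>\sigma$.* Here $h_*=F/T\le1$. Run one scan at threshold $l-h_*$ and width $h_*$, with no limit on the number of votes. It moves past arm 1 with probability at most $2p$, and we count this as a failure.

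Arms with $d_a\le6h_*$ cost at most $6h_*T=6F$ in total. By the argument of Step 3 and (17) with $i=I$, the other arms cost at most $24Kh_*n(h_*)$ in $L^q$ norm. This is $O(F)$ by (15).

*5) Finish when $h_*=\sigma$.* Here $\eta\le1$. Condition on a successful localization, so that $\theta_1\in[l,l+4\sigma]$. Use the sign channel at $l$. With $c_0=2\Phi'(4)$, the gaps $\Delta_a=u_1-u_a$ satisfy

$$
\Delta_a\ge c_0\min\{1,d_a/\sigma\}. \tag{18}
$$

Let $S_a(N)$ be the sum of the first $N$ fresh values of $X$ from arm $a$. Put $v=12q/(c_0\eta)$. Always play an active arm of largest index $(S_a(N)+v)/(wN)$, where $N$ is its number of pulls in this step. An unplayed arm has infinite index.

Define

$$\chi=\sup_{N\ge1}\Big(u_1-\frac{S_1(N)+v}{wN}\Big)_+,\qquad\xi_a=\sup_{N\ge0}\Big(S_a(N)-wNu_a-\frac{wN\Delta_a}4\Big).$$

By (4) and the maximal inequality for nonnegative supermartingales,

$$\mathbb P(\chi>x)\le e^{-2vx},\qquad\mathbb P(\xi_a>x)\le e^{-x\Delta_a/2}.$$

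Thus $\|\chi\|_q\le q/(2v)$ and $\|\xi_a\|_q\le2q/\Delta_a$. Count $\chi>c_0/2$ as a failure. Its probability is at most $e^{-12q/\eta}\le p$.

Suppose there is no failure. Arms with $\Delta_a<\max\{2\chi,c_0\eta\}$ have $\Delta_a<c_0$, so (18) gives $d_a\le\sigma\Delta_a/c_0$. Together they cost at most $\sigma T(2\chi/c_0+\eta)$, which has norm $O(F)$.

If any other arm is played again after $N\ge1$ pulls, its index is at least $u_1-\chi\ge u_a+\Delta_a/2$. This forces $wN\Delta_a\le4(v+\xi_a)$. Its total number of pulls $N_a$ therefore satisfies

$$\Delta_aN_a\le2+4(v+\xi_a)/w.$$

Since $\Delta_a\ge c_0\eta$, the right side has conditional norm $O(q/(w\eta))$. By (18), $d_a\le\max\{\sigma,d_a\}\Delta_a/c_0$. By (17), $\max\{\sigma,d_a\}\,\mathbb P(\mathcal A_{a,I})^{1/q}\le8\sigma$. Removing the conditioning and summing over the arms gives a cost of norm

$$O\big(K\sigma q/(w\eta)\big)=O(\sigma\eta T)=O(F).$$

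*6) Combine the bounds.* Let $E$ be the event that some failure occurs. Uniformly in $\theta$, and hence under every prior,

$$\|R_T\mathbf 1_{E^c}\|_q=O(F),\qquad\mathbb P(E)\le(9I+2)p\le38\,\bar q\,e^{-4\bar q}.$$

Subadditivity, (2), and (15) give

$$\operatorname{CVaR}_\alpha(R_T)\le e\|R_T\mathbf 1_{E^c}\|_q+\frac{T\,\mathbb P(E)}{\delta}\le O(F)+114\,F\,\bar q\,e^{-3\bar q}=O(F).\qquad∎$$
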